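# Kernel Stein Discrepancy with a Single Vector Field on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel Stein discrepancy (KSD) of Qu and Vemuri on a Riemannian manifold is built from vector fields that span every tangent space. We ask how many fields are really needed. We prove that every closed connected manifold of dimension at least six, as well as $\mathbb S^4$ and $\mathbb S^5$, carries **one** smooth vector field whose KSD separates the target from all other distributions and characterizes weak convergence to it. The same field serves every positive $C^1$ target density, with Gaussian or inverse multiquadric kernels. There is no condition on the Euler characteristic. On even-dimensional spheres and Grassmann manifolds the field must have zeros and cannot be divergence-free, so the divergence term in the Stein operator is essential. Two fields suffice on every closed connected manifold, and two are needed on $\mathbb S^2$, the projective plane and the Klein bottle.

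## 1 Introduction

Directions, frames and subspaces are modeled as points of spheres, Stiefel manifolds $\mathcal V_r(N)$ and Grassmann manifolds $\mathcal G_r(N)$. Densities on these spaces are often known only up to a constant. A KSD compares a sample with such a density through derivatives of its logarithm, in which the constant disappears. This paper is about the number of derivatives that must be taken at each point.

### 1.1 Context

#### 1.1.1 KSD on Riemannian manifolds

Given smooth vector fields $D^1,\dots,D^m$ on a $d$-dimensional manifold $M$, a target $P$ with density $p$, and a reproducing kernel Hilbert space $\mathcal H_\kappa$, Qu and Vemuri [16] define

$$\mathcal T_p\vec f=\sum_{l=1}^m\big[D^lf_l+f_lD^l\log p+f_l\operatorname{div}D^l\big],\qquad \operatorname{KSD}(P,Q)=\sup_{\|\vec f\|_{\mathcal H_\kappa^m}\le1}Q(\mathcal T_p\vec f).$$

On compact manifolds they prove that this KSD characterizes weak convergence to a sufficiently smooth target, provided that the fields span every tangent space. They supply $2d+1$ such fields in general, and $N(N-1)/2$ Killing fields on $\mathcal V_r(N)$ and $\mathcal G_r(N)$. They remark that manifolds will usually need more fields than Euclidean space.

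At the other extreme, take a single field $D$. If the Euler characteristic $\chi(M)$ is nonzero, $D$ vanishes at some point $x$. Without the divergence term, the KSD of the point mass $\delta_x$ would be zero for every target. With that term, $\mathcal T_pf(x)=f(x)\operatorname{div}D(x)$ need not vanish. So for this operator it makes sense to ask whether one field can suffice even when it has zeros.

#### 1.1.2 Existing results on fewer directions

The first-order operators of [15, 19] use a full frame. The second-order operator of [4] has one scalar test function but uses the whole gradient of $\log p$. In Euclidean space, the directional characterization of [13] uses all directions, and the sliced KSD of [9] uses a basis. The random slices of [10] separate a given pair of densities almost surely.

For one field, our question is whether the volume is the only *automorphic measure of exponent one* for the flow, that is, the only measure up to scale that transforms with the same Jacobian as the volume. Douady and Yoccoz [6] proved such uniqueness for smooth circle diffeomorphisms with irrational rotation number. De Faria, Guarino and Nussenzveig [7] proved it for multicritical circle maps.

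For a divergence-free field the property is unique ergodicity, which forces $\chi(M)=0$. The method of Anosov–Katok and Fathi–Herman [2, 8] produces examples from free actions of the two-torus. Anosov [1] constructed ergodic volume-preserving flows on all closed connected manifolds of dimension at least three, but ergodicity separates $P$ only from absolutely continuous distributions.

### 1.2 Our work and contributions

All proofs are in Appendix A.

- *One field suffices:* Theorem 3.2 gives a single field on every closed connected manifold of dimension at least six, and in some cases in dimensions four and five. Its main content is the case $\chi(M)\ne0$, where no minimal flow and no uniquely ergodic volume-preserving flow exists.
- *A construction that tolerates zeros:* In §4 the zeros, and the topology of $M$, are placed in a plug whose saddles contract volume. We construct a class of flows containing this plug that reproduces itself under arbitrarily small perturbations. Plugs go back to Wilson [18], the Baire category scheme comes from [2, 8], and Lemma 4.3 adapts a theorem and proof of Berger, Gourmelon and Helfter [5].
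- *The least number of fields:* This number is always one or two (Theorem 3.3). In §5 we determine it for all connected Stiefel and Grassmann manifolds outside a short list in dimensions three and four.

The main theorem is an existence result. It gives neither a formula for the field nor a rate of convergence.

## 2 Mathematical Background

**Notation.** We write $\Omega$ for the volume, $\mathbb T=\mathbb R/\mathbb Z$, and $\mathbb D^k$ for the closed ball. Vector fields are smooth and converge in the $C^\infty$ topology. Two fields are *orbit equivalent* if $D'=u\,\Phi_*D$ for a diffeomorphism $\Phi$ and a smooth $u>0$. The group $\mathcal G(V)$ consists of the diffeomorphisms of $V$ that are isotopic to the identity with compact support.

Apart from the target $p$, a *density* means a signed measure $f\Omega$ with $f$ smooth. Its Lie derivative is $\mathcal L_D(f\Omega)=\operatorname{div}(fD)\Omega$. If $\phi_t$ is the flow of $D$, then

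$$\mathcal L_{uD}\mu=\mathcal L_D(u\mu),\qquad \phi_T^*\mu-\mu=\mathcal L_D\int_0^T\phi_t^*\mu\,dt.\tag{1}$$

Integration along orbits gives the following fact.

> **(F)** If a density has compact support in a flow box and its push-forward to the orbit space of the box is zero, then it equals $\mathcal L_D\mu$ for some $\mu$ compactly supported in the box.

The first theorem collects standard ways of moving sets and masses [3, 14].

**Theorem 2.1.** *Let $V$ be a connected manifold without boundary, of dimension at least two.*

*(a) Finitely many disjoint closed balls, possibly with corners, can be moved into prescribed nonempty open sets by one element of $\mathcal G(V)$.*

*(b) Let $\beta>0$ and $w\ge0$ be densities, with $w$ compactly supported and $\int w<\int\beta$. Then $g_*w\le\beta$ for some $g\in\mathcal G(V)$.*

*(c) For every open cover $(O_i)$, the groups $\mathcal G(O_i)$ generate $\mathcal G(V)$.*

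Part (b) is Moser's theorem applied to $\beta$ and $w+(1-\psi)\beta$, where $0\le\psi<1$ has compact support and $\int\psi\beta=\int w$.

The second theorem is Wall's handle trading [17], applied from the outgoing end and followed by cancellation of the $0$-handles.

**Theorem 2.2.** *Let $C$ be a compact connected cobordism of dimension $d\ge5$ between nonempty connected manifolds $S_-$ and $S_+$, which is a product along its side boundary. If $\pi_1(S_+)\to\pi_1(C)$ is onto, then $C$ has a handle decomposition on $S_-$ with all indices in $[1,d-2]$.*

## 3 KSD with a Single Vector Field

### 3.1 Separating families

**Assumption 1.** $M$ is closed (compact and without boundary) and connected.

**Assumption 2.** The target density $p$ is positive and $C^1$.

**Assumption 3.** The kernel $\kappa$ is $C^{(1,1)}$, and $\mathcal H_\kappa$ is dense in $C^1(M)$.

Gaussian and inverse multiquadric kernels restricted to an embedded $M\subset\mathbb R^{d'}$ satisfy Assumption 3. Indeed, a continuous functional on $C^1(M)$ is a compactly supported distribution on $\mathbb R^{d'}$. If it annihilates $\mathcal H_\kappa$, its Fourier transform vanishes, because these kernels have positive spectral densities.

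**Definition 3.1.** The family $D^1,\dots,D^m$ is *separating* if every finite positive measure $\nu$ with

$$\nu\big(\operatorname{div}(fD^l)\big)=0\qquad\text{for all }f\in C^\infty(M)\text{ and all }l\tag{2}$$

is a multiple of $\Omega$. Let $m(M)$ be the least size of a separating family.

**Theorem 3.1.** *The following are equivalent.*

1. *The family is separating.*
2. *For every probability measure $Q$, $\operatorname{KSD}(P,Q)=0\iff Q=P$.*
3. *For every sequence of probability measures, $\operatorname{KSD}(P,Q_n)\to0\iff Q_n\Rightarrow P$.*

*These conditions do not depend on $p$, $\kappa$ or the metric.*

### 3.2 Separability with one field

**Theorem 3.2 (Main theorem).** *Suppose that one of the following holds:*

- *$d\ge6$;*
- *$d=5$, and $M$ is orientable with cyclic (possibly trivial) fundamental group;*
- *$M=\mathbb S^4$.*

*Then $m(M)=1$. Thus there is a smooth vector field $D$ such that, for every $p$ and $\kappa$ as above, the KSD of the operator*

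$$\mathcal T_pf=Df+(D\log p+\operatorname{div}D)f$$

*satisfies $\operatorname{KSD}(P,Q_n)\to0\iff Q_n\Rightarrow P$. The field can be chosen with finitely many zeros, all hyperbolic saddles of negative divergence.*

The next theorem is elementary given classical results. It shows that some hypothesis on $M$ is needed, and that the divergence term cannot be dropped.

**Theorem 3.3.**

*(a) $m(M)\le2$ for every $M$.*

*(b) $m(M)=2$ for $\mathbb S^2$, $\mathbb{RP}^2$ and the Klein bottle.*

*(c) A single separating field has nonzero divergence at each of its zeros. In particular, if $\chi(M)\ne0$, it is neither a Killing field nor divergence-free for any smooth volume.*

## 4 Construction of the Vector Field

We say that $D$ *spreads* a density $\gamma$ if $\gamma-\mathcal L_D\mu>0$ everywhere for some density $\mu$. This is an open condition on $D$, and by (1) it is unchanged when $D$ is multiplied by a positive function. We will find a field that spreads every density of positive total mass, as a limit of the model fields defined next.

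### 4.1 Model fields

Let $L$ be a closed connected manifold of dimension $d-4$, to be chosen below, and put $M_0=L\times\mathbb T\times\mathbb S^3$. Rotation of $\mathbb T$ and the Hopf action give a free action of $\mathbb T^2$ with quotient $F=L\times\mathbb S^2$.

Let $E=L\times\mathbb T\times(-1,1)\subset F$ be the product of $L$ with an equatorial band whose closure misses the poles. Write its points as $y=(l,\varphi,r)$. Choose a section $\varsigma$ of the Hopf bundle over the band, and trivialize $M_0$ over $E$ by the section

$$y\mapsto(l,\varphi,\varsigma(\varphi,r)).$$

A basis $\mathbf e=(e_1,e_2)$ of $\mathbb Z^2$ gives coordinates $\theta e_1+se_2$ on $\mathbb T^2$ and global fields $\partial_\theta,\partial_s$ on $M_0$. Let $B$ be the quotient of $M_0$ by the $\theta$-circle. It contains $\Sigma=\mathbb T\times E$, with coordinates $(s,y)$, $|s|\le\frac12$. Put

$$\Lambda_c=\{s^2+r^2\le c^2\}\subset\Sigma,\qquad S=\Lambda_{0.01},\qquad K_0=\Lambda_{0.03},\qquad\Lambda=\Lambda_{0.1}.$$

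Call a smooth function $a\ge0$ *tame* if $|\partial^\alpha a|\le C_{\alpha,\epsilon}\,a^{1-\epsilon}$ for all $\alpha$ and $0<\epsilon<1$. Fix a function $a$ of $s^2+r^2$ that equals $1$ on $\Lambda_{0.02}$, is positive exactly on $\operatorname{int}\Lambda$, and equals $\exp(-1/(0.01-s^2-r^2))$ just inside $\partial\Lambda$. It is tame. Extend it by zero, and consider the field

$$\partial_\theta+a\,\partial_s\quad\text{on }M_0.$$

Flowing $\{\theta=0\}\times S$ for time $0.005$ produces a flow box over $\operatorname{int}\Lambda_{0.02}$. No orbit crosses this box twice: $s$ is monotone along an orbit over $\Lambda$, and it crosses $S$ in time less than one.

**Lemma 4.1.** *For $M$ as in Theorem 3.2, one can choose $L$ and a cobordism $C$ from $S$ to $S$ so that replacing the box by $C$ turns $M_0$ into $M$. The field extends over $C$ as a gradient-like field of a Morse function with indices in $[1,d-2]$. Its zeros are hyperbolic and have negative divergence.*

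For each $\mathbf e$, glue in this same plug $C$ by the flow box coordinates, and call the resulting field $X_{\mathbf e}$. We regard $C$ as lying over $\Lambda_{0.02}$.

**Definition 4.1.** A *model field* is a field on $M$ that is orbit equivalent to some $X_{\mathbf e}$. We write $\mathcal F$ for the set of model fields. For $D\in\mathcal F$, let $W(D)$ be the complement of the union of the nonconstant periodic orbits.

Thus $W(X_{\mathbf e})$ is the region over $\operatorname{int}\Lambda$, including $C$. When perturbing $D=u\,\Phi_*X_{\mathbf e}$, we may assume $u=1$ and use $\Phi$ to identify $D$ with $X_{\mathbf e}$.

This identification is not unique. The manifold $B\setminus\Lambda$ is connected, and each $\Psi\in\mathcal G(B\setminus\Lambda)$ lifts, by means of a connection, to a diffeomorphism commuting with the $\theta$-action. The lift preserves $X_{\mathbf e}$. Composing $\Phi$ with it leaves $D$ unchanged and replaces each density by its pull-back. We call this a *change of identification*.

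### 4.2 Slow drift

We now add a slow drift $n^{-1}\partial_s$, where $n$ is a large integer. The first lemma does so without changing the field near the plug.

**Lemma 4.2.** *Let $J$ be an open interval with halves $J_\pm$, and let $E'\subset F$ be open. Let $a$ be any tame function with compact support in $J\times E'$, and let $K\subset\{a>0\}$ be compact. For large $n$ there are smooth $b_n>0$ with*

$$b_n\to a,\qquad b_n=a\text{ on }K,\qquad\int_{J_\pm}\frac{ds}{b_n(s,y)}=n|J_\pm|\quad\text{for all }y.$$

*Moreover, $b_n=1/n$ in a fixed neighborhood of the ends of $J$, and whenever $y$ is outside the projection of $\operatorname{supp}a$.*

A *cell* is a set $J\times E'\subset B$, where $J$ is a short open interval and $E'$ is the interior of a closed coordinate ball near which the torus bundle has been trivialized. Over a cell, the orbits of $\partial_\theta+n^{-1}\partial_s$ have the *label*

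$$z=(\sigma,y)=(ns-\theta,\ y)\in\mathbb T\times E'.$$

A compactly supported perturbation that keeps the $s$-component positive has a *transit map*, which sends the incoming label to the outgoing label.

**Lemma 4.3.** *For every cell $J\times E'$ and every $g\in\mathcal G(\mathbb T\times E')$, there are fields $Z_n\to0$, compactly supported over the cell, such that $\partial_\theta+n^{-1}\partial_s+Z_n$ has transit map $g$ for all large $n$.*

This is a version for flows of the main theorem of [5]. We include a proof because we need it for every sufficiently slow drift.

### 4.3 Perturbing a model field

Let $\Pi$ be the flow box $\Sigma\times[-1,1]$ with a sub-box over $S$ replaced by $C$. Let $A\subset S$ be the compact set of entry points whose orbits converge to a zero. Let $h:\Sigma\setminus A\to\Sigma$ be the transit map of $\Pi$, a diffeomorphism onto an open set.

The indices are at most $d-2$, so $A$ is a countable union of submanifolds of codimension at least two in $\Sigma$. Hence **$\Sigma\setminus A$ is connected**. All stable and unstable manifolds of zeros have volume zero.

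Let $D=X_{\mathbf e}$ and $K=\Lambda_c$ with $0.03\le c<0.1$. Apply Lemma 4.2 with $J=(-\frac15,\frac15)$, and extend $b_n$ by $1/n$ outside $\Lambda^+=\{|s|\le\frac15,\ |r|\le\frac1{10}\}$. Over $E$ and outside $C$, extend the label by

$$z=\Big(\int_0^s\frac{ds'}{b_n(s',y)}-\theta,\ y\Big)\in\Sigma.\tag{3}$$

It is constant along $\partial_\theta+b_n\partial_s$ and equals $(ns-\theta,y)$ outside $\Lambda^+$. Over $K$ it does not depend on $n$.

**Proposition 4.4.** *For each $g\in\mathcal G(\Sigma\setminus A)$ there are model fields $D_n\to D$ with the following properties.*

1. *$D_n=D$ on $C$. Elsewhere $D_n=\partial_\theta+b_n\partial_s$, except over a finite union $\Gamma\subset\Sigma$ of cells. These cells depend only on $g$, and their $s$-intervals have disjoint closures in $\{\frac15<|s|<\frac25\}$.*
2. *$W(D_n)$ lies over $E$. Up to a null set, its part over $K$ consists of the points whose orbits entered that region with a label in $g(\Lambda)$.*

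The freedom to choose $g$ lets us make the nonperiodic region small.

**Proposition 4.5.** *For every $\eta>0$, the model fields with $\Omega(W(D))<\eta$ are dense in $\mathcal F$.*

Once that region is small, the negative part of a density can be transported onto its positive part.

**Proposition 4.6.** *Let $D\in\mathcal F$, and let $\gamma$ be a density with $\int_M\gamma>2\int_{W(D)}|\gamma|$. Then $D$ is a limit of model fields that spread $\gamma$.*

## 5 The Number of Fields on Homogeneous Spaces

Apart from the circle, where $m=1$ is immediate, Theorems 3.2 and 3.3 give the following values.

| Manifold | $m(M)$ |
|---|---|
| $\mathbb S^2$, $\mathbb{RP}^2$ | 2 |
| $\mathbb S^d$, $d\ge4$ | 1 |
| $\mathcal V_r(N)$, $2\le r<N$, $N\ge4$ | 1 |
| $\mathcal G_r(N)$, $r(N-r)\ge5$ | 1 |
| $\mathbb S^3$, $\mathrm{SO}(3)\cong\mathbb{RP}^3$, $\mathbb{RP}^4$, $\mathcal G_2(4)$ | 1 or 2, not decided here |

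**Example 5.1.** The manifold $\mathcal G_2(5)$ has dimension six and Euler characteristic two. The operator of [16] uses ten Killing fields on it. A single divergence-free field never suffices, but a suitable field with saddles does.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

The $l$-th component of the Stein operator is $f\mapsto p^{-1}\operatorname{div}(pfD^l)$, and multiplication by $p$ is a bijection of $C^1(M)$. By Assumption 3, $\operatorname{KSD}(P,Q)=0$ if and only if $\nu=Q/p$ satisfies (2). Every nonzero finite positive measure is a multiple of some $Q/p$, so conditions 1 and 2 are equivalent.

We have $\operatorname{KSD}^2(P,Q)=\iint\kappa_p\,dQ\,dQ$, where the Stein kernel $\kappa_p$ is obtained by applying the operator to both arguments of $\kappa$ [16]. This kernel is continuous. The KSD is therefore continuous on the weakly compact set of probability measures, which gives the equivalence of conditions 2 and 3.

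Finally, replacing $\Omega$ by $e^v\Omega$ replaces each solution $\nu$ of (2) by $e^v\nu$. ∎

### A.2 Proof of Theorem 3.3

(a) By Lobry [11], there are two smooth fields which, with their iterated brackets, span every tangent space. Let $\nu$ satisfy (2) for them. The fields $X$ with $\nu(\mathcal L_X\mu/\Omega)=0$ for all $\mu$ form a Lie algebra, and by (1) also a $C^\infty(M)$-module. Hence every field has this property. Every smooth function of mean zero is a divergence, so $\nu$ is a multiple of $\Omega$.

(b) If $O$ is an open set invariant under the flow of $D$, then $\mathbf 1_O\Omega$ satisfies (2). For a separating field, every nonempty invariant open set is therefore dense, and Baire's theorem gives a dense orbit. The Poincaré–Bendixson theorem excludes this on $\mathbb S^2$ and $\mathbb{RP}^2$. On the Klein bottle it is excluded because every recurrent orbit is periodic or constant [12].

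(c) If $D$ and $\operatorname{div}D$ both vanish at $x$, then $\delta_x$ satisfies (2). The divergence at a zero does not depend on the volume, and a zero exists when $\chi(M)\ne0$. ∎

### A.3 Proof of Lemma 4.1

The box is $L\times\mathbb T\times\mathbb D^3$, with corners. It is the product of $L$ with a tubular neighborhood of the graph of a map $\mathbb T\to\mathbb S^3$. Multiplication in the group $\mathbb S^3$ straightens this graph, and any loop of orthogonal changes of its normal frame extends over $\mathbb S^3$. So the closure of the complement of the box is also $L\times\mathbb T\times\mathbb D^3$. The entry and exit faces are the products of $L\times\mathbb T$ with two disjoint discs in $\partial\mathbb D^3$.

Choose $L\subset M$ with trivial normal bundle and with $\pi_1(L)\to\pi_1(M)$ onto, as follows.

- For $d\ge6$, a regular neighborhood of a wedge of circles generating $\pi_1(M)$ has the form $H\times\mathbb D^3$, where $H$ is a $1$-handlebody of dimension $d-3\ge3$, possibly nonorientable. Take $L=\partial H\times\{0\}$.
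- For $d=5$, take a generating circle. Its normal bundle is trivial by orientability.
- For $\mathbb S^4$, take a point.

The standard embedding $\mathbb T\times\mathbb D^3\subset\mathbb R^4$ now embeds the complement of the box in $L\times\mathbb R^4\subset M$. Let $C$ be the closure of the rest of $M$. Its boundary is identified with that of the box, so it is a cobordism from $S$ to $S$.

Since $L\times\mathbb T$ has codimension three, $C$ is connected and $\pi_1(C)=\pi_1(M)$. The exit face contains a parallel copy of $L$. For $d\ge5$, Theorem 2.2 therefore gives the required indices. For $\mathbb S^4$ we have $C=\mathbb D^2\times\mathbb S^2$. Each half $\mathbb D^2\times(\text{hemisphere})$ is a collar of the corresponding face with one $2$-handle attached, so there are exactly two handles, both of index two.

Take a corresponding Morse function that equals the flow box time near $\partial C$. In a Morse chart where it is $\text{const}-|x|^2+|x'|^2$, with $x\in\mathbb R^k$, use the field $-d\,x\cdot\partial_x+x'\cdot\partial_{x'}$. Its divergence at the origin is $-dk+d-k<0$. A partition of unity joins these fields and the given boundary field into a gradient-like field. ∎

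### A.4 Proof of Lemma 4.2

Choose $0\le\vartheta\le1$ such that $\vartheta=0$ on $K$ and $1-\vartheta$ has compact support in $\{a>0\}$. Put $a_n=a+\vartheta/n$. For large $n$ we have $a_n\ge1/n$, and tameness gives $|\partial^\alpha a_n|\le C'_{\alpha,\epsilon}n^\epsilon a_n$. Hence every derivative of $1/(na_n)$ is $O(n^\epsilon)$ for every $\epsilon>0$. The same holds for

$$c_n^\pm(y)=\int_{J_\pm}\Big(1-\frac1{na_n}\Big)ds\ \ge0.$$

Choose $\psi_\pm\ge0$ of integral one, compactly supported in $J_\pm$ away from the projection of $\operatorname{supp}a$. Define

$$\frac1{b_n}=\frac1{a_n}+n\,\psi_-(s)c_n^-(y)+n\,\psi_+(s)c_n^+(y).$$

The integral identities and the prescribed values follow directly. Off the supports of $\psi_\pm$ we have $b_n=a_n\to a$. Near those supports, $a=0$ and $b_n=n^{-1}(1+\psi_\pm c_n^\pm)^{-1}$, all of whose derivatives are $O(n^{-1+\epsilon})$. ∎

### A.5 Proof of Lemma 4.3

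The argument follows [5]. Put $V=\mathbb T\times E'$. Limits of maps and fields on $V$ are taken with supports in a fixed compact set.

Let $\mathbf P$ be the set of $g\in\mathcal G(V)$ with the following property: for every subinterval $J'\subset J$ and every neighborhood $\mathcal N$ of zero, and for all large $n$, some perturbation in $\mathcal N$ compactly supported over $J'\times E'$ has transit map $g$. By a diagonal argument it suffices to prove $\mathbf P=\mathcal G(V)$. Using disjoint subintervals shows that $\mathbf P$ is closed under composition.

*Step 1: fields independent of $\sigma$.* Let $\xi$ be a compactly supported field on $V$ that commutes with $\partial_\sigma$. Its expression in the coordinates $(\theta,y)$ does not depend on $n$. If $\psi$ is supported in $J'$ and $\int\psi=1$, the perturbation $n^{-1}\psi(s)\xi$ has transit map $\exp\xi$. So $\exp\xi\in\mathbf P$.

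*Step 2: maps near the identity.* Fix $J'$, $\mathcal N$ and a compact set $K'\subset E'$. Choose a very small tame function $a'$ supported in $J'\times E'$ and equal to a constant $a_0>0$ on $J''\times K'$. Here $J''$ is a compact interval centered at the midpoint $s_0$ of $J'$. Lemma 4.2 gives fields $\partial_\theta+b_n\partial_s$ with trivial transit map. Over $J''\times K'$ their orbits have the label

$$\big(ns_0+(s-s_0)/a_0-\theta,\ y\big),$$

which depends on $n$ only through a rotation.

Let $g$ be supported in $\mathbb T\times K'$ and close to the identity. Traverse the straight-line isotopy from the identity to $g$ as $s$ crosses the interior of $J''$, and let $\xi_s$ be its generator. Adding $a_0\xi_s$ in these label coordinates produces the transit map $g$. The addition tends to zero as $g\to\mathrm{id}$, uniformly in $n$. Thus every such $g$ close enough to the identity is realized within $\mathcal N$ for all large $n$.

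Using three subintervals, we conclude:

$$g=g'_k\,g_k\,g''_k,\qquad g'_k,g''_k\in\mathbf P,\qquad g_k\to\mathrm{id}\quad\Longrightarrow\quad g\in\mathbf P.\tag{4}$$

In particular, $\mathbf P$ is closed under limits.

Let $\mathfrak p$ be the set of compactly supported fields $\xi$ with $\exp(t\xi)\in\mathbf P$ for all real $t$. It is closed under limits, and it is a vector space by the Trotter formula. It is invariant under the flows of its own elements, so differentiation shows that it is a Lie algebra.

*Step 3: $\mathfrak p$ contains every compactly supported field.* Take any smaller concentric open ball $E''\subset E'$, with normalized radius $\varrho<1$. Choose a radial diffeomorphism $x:E''\to\mathbb R^{d-2}$ with $|x|=\exp\exp(1/(1-\varrho))$ near the boundary. There

$$x\cdot\partial_x=(1-\varrho)^2e^{-1/(1-\varrho)}\partial_\varrho,$$

and $\partial_1=\partial_{x_1}$ is $|x|^{-1}$ times a field that is smooth up to the boundary. Both fields therefore extend smoothly by zero.

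By Step 1 the dilations of $x$ belong to $\mathbf P$. For $f\in C^\infty(\mathbb T)$, they conjugate $\exp(f(\sigma)\partial_1)$ to $\exp(\lambda f(\sigma)\partial_1)$, which tends to the identity as $\lambda\to0$. By (4), $f\partial_1\in\mathfrak p$.

The compactly supported fields $Y$ on $E'$ with $fY\in\mathfrak p$ form an ideal, again by Step 1, and this ideal contains $\partial_1$. Let $v\in C_c^\infty(E'')$, and let $\psi\in C_c^\infty(E'')$ equal one near $\operatorname{supp}v$. The ideal contains $[\partial_1,\frac12\psi x_1^2\partial_1]$, which equals $x_1\partial_1$ near $\operatorname{supp}v$. Hence it contains

$$[\partial_1,x_1v\,\partial_j]-[x_1\partial_1,v\,\partial_j]=(1+\delta_{1j})\,v\,\partial_j.$$

Fourier expansion in $\sigma$ now gives $v\,\partial_j\in\mathfrak p$ for every $v\in C_c^\infty(\mathbb T\times E'')$. With a suitable cutoff $\psi(x)$, the identity

$$[v\,\partial_1,\psi x_1\partial_\sigma]=v\,\partial_\sigma-x_1(\partial_\sigma v)\,\partial_1$$

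gives $v\,\partial_\sigma\in\mathfrak p$ as well. Since $E''$ was arbitrary, the claim follows.

Every element of $\mathcal G(V)$ is a limit of finite products of exponentials, so $\mathbf P=\mathcal G(V)$. ∎

### A.6 Proof of Proposition 4.4

Let $\tau\in\mathcal G(\Sigma)$ be the time-$\frac12$ map of $a\partial_s$. The map $g'=hgh^{-1}$, extended by the identity, also belongs to $\mathcal G(\Sigma)$.

Start with the field $\partial_\theta+b_n\partial_s$ and keep the plug. This is possible because $b_n=a$ on $K$. By Theorem 2.1(c) and Lemma 4.3, finitely many successive cells realize

- the transit map $g\tau$ in $-\frac25<s<-\frac15$;
- the transit map $\tau g'^{-1}$ in $\frac15<s<\frac25$.

Call the resulting field $D_n$. Then $D_n\to D$, and property 1 holds.

We compare $D_n$ with $X_{\mathbf e'}$ for the basis $\mathbf e'=(ne_1+e_2,-e_1)$. Its coordinates are $\theta'=s$ and $s'=ns-\theta$. Restrict both fields to the region over $E$, and cut along $\{s=\pm\frac12\}$.

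By (3), the entry point $(\theta,s,y)=(0,s,y)$ of the plug of $D_n$ has label $(s,y)$. Hence each of the two cut flows is orbit equivalent to $\Pi$. The ends of $\Pi$ are attached to the cut by the following maps.

| | From the cut to the entry of $\Pi$ | From the exit of $\Pi$ to the cut |
|---|---|---|
| $X_{\mathbf e'}$ | $\tau$ | $\tau$ |
| $D_n$ | $g\tau$ | $\tau g'^{-1}$ |

The orbits that cross $\Pi$ form an open flow box $(\Sigma\setminus A)\times[-1,1]$. The map $g\times\mathrm{id}$ has compact support in it, so it extends by the identity to a smooth orbit equivalence of $\Pi$. It acts by $g$ on the entry and by $g'$ on the exit. According to the table, it gives an orbit equivalence of the two cut flows that is the identity on both copies of the cut.

Reparametrize this equivalence along orbits so that it preserves $s=\theta'$ near the cut, and is the identity for $y$ outside a compact subset of $E$. For such $y$, both fields are multiples of $\partial_{\theta'}$. The equivalence then glues smoothly across the cut and extends by the identity. Thus $D_n\in\mathcal F$.

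In the cut model, $W(X_{\mathbf e'})$ consists of the unstable manifolds of the zeros and the orbit segments that start in $\operatorname{int}\Lambda$. Since $\tau$ preserves $\Lambda$, the corresponding segments of $D_n$ reach $s=-\frac15$ with labels in $g(\operatorname{int}\Lambda)$. This proves property 2. ∎

### A.7 Proof of Proposition 4.5

Let $D\in\mathcal F$. We control the volume in three regions.

First, choose finitely many disjoint closed balls in $B\setminus\Lambda$ that carry all but less than $\eta/3$ of the volume over $B\setminus\Lambda$. By Theorem 2.1(a), a change of identification puts them in $B\setminus\overline\Sigma$. The volume over $\Sigma\setminus\Lambda$ is now less than $\eta/3$.

Second, choose $K=\Lambda_c$ so that the volume over $\Lambda\setminus K$ is less than $\eta/3$.

Third, assign to each point over $K$ the label with which its orbit entered that region. This map is a submersion, defined off the unstable manifolds of the zeros. By (3) it depends on neither $n$ nor $g$. It pushes the volume forward to a finite absolutely continuous measure $\lambda$ on $\Sigma$.

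The set $\Sigma\setminus A$ is connected and has full $\lambda$-measure. Choose finitely many disjoint closed balls in it that carry all but less than $\eta/3$ of $\lambda$. Choose $g\in\mathcal G(\Sigma\setminus A)$ so that $g^{-1}$ moves them into $\Sigma\setminus\Lambda$. Then $\lambda(g(\Lambda))<\eta/3$.

Proposition 4.4 now gives model fields $D_n\to D$ with $\Omega(W(D_n))<\eta$. ∎

### A.8 Proof of Proposition 4.6

Write $W=W(D)$. Choose $\eta>0$ so that $\gamma_1=\gamma-3\eta\Omega$ still satisfies $\int_M\gamma_1>2\int_W|\gamma_1|$. We call a density *invariant* if the $\theta$-action preserves it, and we identify it with its push-forward to $B$.

*Step 1: averaging over periodic orbits.* Away from $\Lambda_{0.02}$, let $\bar\gamma_1$ be the $\theta$-average of $\gamma_1$, and solve $\mathcal L_{\partial_\theta}\mu_0=\gamma_1-\bar\gamma_1$.

Let $\zeta=\zeta_0(a/\epsilon)$, where $0\le\zeta_0\le1$ equals one on $[0,1]$ and zero on $[2,\infty)$. For small $\epsilon$, the function $\zeta$ vanishes near $K_0$, and we extend it by zero over $C$. Then

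$$\mathcal L_D(\zeta\mu_0)=\zeta(\gamma_1-\bar\gamma_1)+\mathcal L_{\partial_s}(a\zeta\mu_0).$$

The last term is supported in $\{a\le2\epsilon\}$. It is bounded by a constant times $(a+|\partial_sa|)\Omega$, with the constant independent of $\epsilon$. By tameness it tends uniformly to zero. Fix $\epsilon$ so small that

$$\gamma_1-\mathcal L_D(\zeta\mu_0)\ge\beta_0+\gamma_2-\eta\Omega,\qquad\text{where }\ \beta_0=\zeta\bar\gamma_1,\quad\gamma_2=(1-\zeta)\gamma_1.\tag{5}$$

*Step 2: moving mass out of the plug.* The density $\gamma_2$ is supported over some $\Lambda_c\supset K_0$ with $c<0.1$. An orbit that leaves this region does not return.

While it stays in the region, an orbit spends a uniformly bounded time outside any fixed neighborhood of the zeros. Indeed, outside $C$ the coordinate $s$ increases at a speed bounded below. Inside $C$, and away from the zeros, the Morse function does the same.

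The divergence is negative near the zeros. So the Jacobian of $\phi_T$ along any segment of duration $T$ in this region is at most $C_1e^{-c_1T}$, for constants $C_1,c_1>0$. Consequently $\phi_T^*\gamma_2\to0$ uniformly over $K_0$.

Fix $T$ with $|\phi_T^*\gamma_2|<\frac\eta2\Omega$ there. Choose a smooth function $q$ that vanishes on $[-\eta/2,\infty)$ and satisfies $\max(0,-t-\eta)\le q(t)\le|t|$. Put $w_2=q(\phi_T^*\gamma_2/\Omega)\,\Omega$. This density is nonnegative, has compact support in $W$, and vanishes near the region over $K_0$. Moreover,

$$\phi_T^*\gamma_2\ge-w_2-\eta\Omega,\qquad\int w_2\le\int_W(1-\zeta)|\gamma_1|.\tag{6}$$

*Step 3: comparing masses.* We have $\int_{B\setminus\Lambda}\beta_0=\int_{M\setminus W}\gamma_1$ and $\int_\Lambda|\beta_0|\le\int_W\zeta|\gamma_1|$. Hence

$$\int_{B\setminus\Lambda}\beta_0^+-\int_B\beta_0^--\int w_2\ \ge\ \int_M\gamma_1-2\int_W|\gamma_1|\ >\ 0.$$

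We can therefore choose finitely many open balls $U_j$, with disjoint closures in $\{\beta_0>0\}\setminus\Lambda$, and a smooth invariant density $w_1\ge\beta_0^-$ that vanishes near $K_0$ and near every $\overline U_j$, such that

$$\sum_jm_j>\int w,\qquad\text{where }\ m_j=\int_{U_j}\beta_0,\quad w=w_1+w_2.$$

Put $\beta=\beta_0+w_1\ge0$. By (1), (5) and (6), there is a density $\mu_1$ with

$$\gamma-\mathcal L_D\mu_1\ge\beta-w+\eta\Omega.\tag{7}$$

It remains to find model fields $D_n'\to D$ for which $w$ differs by a Lie derivative from a density at most $\beta$.

*Step 4: choosing routes for the mass.* Apply Proposition 4.4 with $g=\mathrm{id}$, and with $K$ so large that $w_2$ is supported over $K$. Let $\Gamma^+$ be a union of slightly larger closed cells around those of $\Gamma$, still with disjoint $s$-intervals in $\{\frac15<|s|<\frac25\}$. Put $O=B\setminus(\Lambda^+\cup\Gamma^+)$.

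Every point of the compact set $B\setminus\operatorname{int}(K_0\cup\Gamma^+)$ is joined to $O$ by an $s$-segment that avoids $\Lambda_{0.02}\cup\overline\Gamma$. In $\Lambda^+$, move away from $s=0$. On $\partial\Gamma^+$, move along a side or outward from an end.

Thickening these segments, we cover the compact set by finitely many cells $T_i=J_i\times E_i$ whose closures avoid $\Lambda_{0.02}\cup\overline\Gamma$. Each has a slice $\{s_i\}\times\overline E_i\subset O$ with $s_i\in J_i$. For cells that meet $\Lambda^+$ we use the fixed trivialization over $E$.

We may assume that the slices are pairwise disjoint. To arrange this, treat them in turn, cover $\overline E_i$ by smaller balls, and shift the resulting slices slightly in $s$. This is possible because the earlier slices form a closed set that meets each $s$-circle in finitely many points.

Near the $i$-th slice choose one cell $R_{ij}=J_{ij}\times E_i\subset T_i$ for each $j$, so that all the $\overline R_{ij}$ are disjoint and lie in $O$. By Theorem 2.1(a), after a change of identification we have

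$$\Gamma^+\subset U_1,\qquad\overline R_{ij}\subset U_j.$$

Here the cells and the fields $D_n$ are kept fixed in the model, while the balls and densities are pulled back. This preserves (7), the masses, the invariance of $\beta$ and $w_1$, and the density $w_2$ itself.

Now $w$ vanishes near $K_0\cup\Gamma^+$. A partition of unity on $B$ splits it as $w=\sum_iw^i$, with $w^i\ge0$ compactly supported over $T_i$. Put $t_j=m_j/\sum_km_k$, so that $\sum_it_j\int w^i<m_j$.

Apply Theorem 2.1(b) inside each $U_j$. After a second change of identification, which does not affect $w$, the middle third of $R_{ij}$ in the $s$-direction has $\beta$-mass greater than $t_j\int w^i$. Choose $0\le\psi_{ij}(s)\le1$, supported in that third, such that $\beta_{ij}=\psi_{ij}\beta|_{R_{ij}}$ still has mass greater than $t_j\int w^i$.

*Step 5: matching the masses on every orbit.* Over $T_i$, the field $D_n$ is a flow box whose orbits are labeled by $z\in\mathbb T\times E_i$.

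The push-forwards $z_*w^i$ and $z_*\beta_{ij}$ do not depend on $n$. For the invariant parts, this holds because changing $n$ only rotates the label by an amount depending on $(s,y)$. For the part coming from $w_2$, it holds because (3) is independent of $n$ over $K$.

Since $z_*\beta_{ij}>0$, Theorem 2.1(b) gives maps $g_{ij}\in\mathcal G(\mathbb T\times E_i)$, independent of $n$, with

$$f_{ij}:=\frac{(g_{ij})_*z_*(t_jw^i)}{z_*\beta_{ij}}\le1.$$

Put $v_{ij}=(f_{ij}\circ z)\,\beta_{ij}$. These densities have disjoint compact supports, and $\sum v_{ij}\le\beta$.

By Lemma 4.3, insert the transit map $g_{ij}$ in the first third of $R_{ij}$ and $g_{ij}^{-1}$ in its last third. This changes $D_n$ into a field $D_n'$, and $D_n'\to D$. Each total transit map is trivial. Hence a diffeomorphism $H_n$, supported over the $R_{ij}$ and preserving $s$, carries the orbits of $D_n$ to those of $D_n'$. In particular, $D_n'\in\mathcal F$.

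Over the middle third of $R_{ij}$ we have $z\circ H_n=g_{ij}\circ z$. Therefore

$$z_*H_n^*v_{ij}=z_*(t_jw^i).$$

By (F), the density $t_jw^i-H_n^*v_{ij}$ lies in the range of $\mathcal L_{D_n}$. Sum over $i$ and $j$, and push forward by $H_n$, which fixes $w$. By (1) we obtain a density $\mu_n'$ with

$$w-\sum v_{ij}=\mathcal L_{D_n'}\mu_n'.$$

Finally, $\mu_1$ is fixed and $D_n'\to D$. So for large $n$, inequality (7) gives

$$\gamma-\mathcal L_{D_n'}(\mu_1-\mu_n')>\beta-\sum v_{ij}\ge0.$$

Thus $D_n'$ spreads $\gamma$. ∎

### A.9 Proof of Theorem 3.2

By Lemma 4.1, the closure $\overline{\mathcal F}$ in the space of smooth vector fields is nonempty. It is a Baire space.

Let $\gamma$ be a density with $\int\gamma>0$. The fields that spread $\gamma$ form an open set. By Proposition 4.5, the hypothesis of Proposition 4.6 holds on a dense subset of $\mathcal F$. So the fields in $\overline{\mathcal F}$ that spread $\gamma$ are dense in $\overline{\mathcal F}$.

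Choose smooth functions $f_k$ with $\Omega(f_k)>0$ that are uniformly dense in $\{f\in C(M):\Omega(f)\ge0\}$. By Baire's theorem, a dense set of fields $D\in\overline{\mathcal F}$ spread every $f_k\Omega$. Take such a $D$ close to a model field. Its zeros are then finitely many hyperbolic saddles of negative divergence.

If a finite positive measure $\nu$ satisfies (2) for $D$, then $\nu(f_k)\ge0$ for all $k$. Hence $\nu(f)\ge0$ whenever $\Omega(f)\ge0$. Applying this to $\pm f$ shows that $\nu$ annihilates every continuous function of mean zero, so $\nu$ is a multiple of $\Omega$. Thus $D$ is separating, and Theorem 3.1 completes the proof. ∎
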